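# The price of decimation in sparse super-resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decimation reduces the recovery of $d$ point sources from Fourier data of bandwidth $\Omega$ to a Prony system on $2d$ equispaced samples. Batenkov, Goldman and Yomdin showed that, for clustered nodes, a suitable sampling rate gives minimax conditioning up to a factor $\exp(O(d\log d))$. We prove that this factor cannot be made polynomial. For a cluster of fixed size and every large $d$, we construct nodes such that, at every rate, the first-order error of some node exceeds its full-band value by a factor $\exp(c\sqrt d\log\log d)$. The example comes from a set of $n$ integers in $[1,n^2]$ all of whose real dilates have discrepancy at least $c\sqrt n\log\log n$ modulo one. This improves the bound $c\sqrt{n/\log n}$ of Konyagin, Ruzsa and Schlag. The orders $\sqrt d\log\log d$ and $\sqrt n\log\log n$ are optimal for configurations on a grid of polynomial size. For non-cluster nodes in arbitrary positions, separated by at least $4d/\Omega$, we bound the loss by $\exp(C\sqrt d\log d)$.

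## 1. Introduction

### 1.1. Decimation of Fourier data

Let
$$F(x)=\sum_{j=1}^d a_j\delta(x-x_j),\qquad x_j\in\mathbb R,\ a_j\in\mathbb C,$$
be a signal whose Fourier transform is known on $[-\Omega,\Omega]$ up to an error $\epsilon$. Batenkov, Goldman and Yomdin [3] determined how accurately $F$ can be recovered when $p$ nodes form a cluster of spacing $\Delta\ll1/\Omega$ and the others are well separated. For small $\epsilon$, the minimax node error has order $(\epsilon/\Omega)(\Omega\Delta)^{-2p+2}$ inside the cluster and $\epsilon/\Omega$ outside it.

Their upper bound rests on *decimation*. The samples at $0,\lambda,\dots,(2d-1)\lambda$ form a square Prony system with nodes $e^{2\pi i\lambda x_j}$. Some rate $\lambda$ of order $\Omega/d$ creates no new collisions, and the inverse Jacobian of the system then obeys the minimax estimates [3, Propositions 5.8 and 5.12]. The constant in these estimates is $\exp(O(d\log d))$. The same reduction underlies the decimated Prony method [9] and the rate selection procedure of [6].

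### 1.2. The choice of the rate

One might hope that the growth in $d$ only reflects a crude choice of $\lambda$. The rate is a free real parameter, and for some node sets it can place the mapped nodes exactly at the roots of unity. This suggests the following question: *if an oracle supplies the best rate for the given nodes, how much accuracy does decimation lose?*

The answer depends on how evenly a dilate of a finite set can be spread modulo one, a problem attributed to Komlós. Konyagin, Ruzsa and Schlag [10] proved that every set of $n$ numbers has a dilate of discrepancy $O(\sqrt n\log n)$. They also found sets all of whose dilates have discrepancy at least $c\sqrt{n/\log n}$. The value $\sqrt n$ of independent random points lies between these bounds. They therefore leave open whether the best dilate is always as uniform as a random set.

### 1.3. Main contributions

We show that it need not be, and we deduce a lower bound for decimation.

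1. For every large $n$ there is an $n$-element subset of $\{1,\dots,n^2\}$ such that **every** real dilate has discrepancy at least $c\sqrt n\log\log n$ (Theorem 2.6).
2. For fixed $p$ and large $d$ there are clustered nodes for which **every** rate loses a factor $\exp(c\sqrt d\log\log d)$ at some node (Theorem 2.7). The loss is measured in the first-order error, relative to the full band. It is due to decimation alone, since the full-band constants of these configurations do not depend on $d$ (Proposition 2.3).
3. The examples have optimal order among sets of integers of polynomial size (Theorems 2.5 and 2.7). Without a grid, the loss is at most $\exp(C\sqrt d\log d)$, provided that the non-cluster separation is at least $4d/\Omega$.

Thus, for fixed $p$ and under this separation, the worst loss of the best decimation is $\exp(d^{1/2+o(1)})$.

### 1.4. Related work and discussion

For data that fill the band, estimates governed by the cluster size rather than by $d$ were obtained in [2, 11]. Proposition 2.3 is an elementary estimate of that kind. Tucci and Whiting [17] showed that a square Vandermonde matrix with independent uniform nodes on the circle is ill-conditioned on the scale $e^{\sqrt n}$. We pass through the node polynomial as they do. In our problem, however, the rate is chosen after the nodes, so unlikely favourable dilates must be excluded as well.

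To our knowledge, [10] contains the best earlier lower bound for the discrepancy of the optimal dilate. The order $\sqrt n\log\log n$ appears in two classical results. Gál [7] obtained it for the root mean square of $n$ dilated sawtooth functions, and Paley [15] obtained it for character sums. We borrow Gál's sets of divisors. For infinite sequences and almost every dilate, see Baker [1] and Berkes and Philipp [4]. None of these four results bounds the minimum over all real dilates of one finite set from below.

Our construction selects a distinguished multiple of each point of the circle. It imitates a Rokhlin tower, and the selection rule is Broder's min-wise hashing [5]. The matching upper bound separates smooth numbers from the rest, as Montgomery and Vaughan do in [14]. It also uses a restriction estimate of the type proved for primes in [8, 16], for which we include a proof.

The results on decimation concern exactly $2d$ samples in one progression, the worst node, and the limit $\epsilon\to0$. They do not cover oversampled methods. The constants are not optimized. Off the grid, we do not close the gap between $\log\log d$ and $\log d$ in the exponent.

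### 1.5. Organization of the paper

Section 2 contains the definitions and the main theorems. Section 3 reduces the conditioning of decimation to the distribution of dilates. The upper bounds are proved in Section 4, and the example is constructed in Section 5. These two sections are independent of each other. Two auxiliary estimates are proved in the appendices.

## 2. Bounds for the loss of decimation

### 2.1. Notation and preliminaries

We write $e(t)=e^{2\pi it}$ and $\mathbb T=\mathbb R/\mathbb Z$, and $\|t\|$ is the distance from $t$ to $\mathbb Z$. The letters $c,C$ denote positive absolute constants.

**Definition 2.1.** Let $n=d-p+1$, and let $Y\subset\mathbb R$ consist of $n$ points at mutual distances at least $1$. A *clustered configuration* $\mathbf x=(x_1,\dots,x_d)$ with *skeleton* $Y$ is obtained by choosing $y_0\in Y$ and adding $p-1$ distinct nodes in $(y_0,y_0+h]$. These nodes and $y_0$ form the *cluster*. We always assume
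$$4d\le\Omega\le1/h .$$

After rescaling, the node sets of [3] have this form. The assumption on $\Omega$ plays the role of the bandwidth condition there.

**Definition 2.2.** The *condition number* of the node $x_j$ for a sampling set $\mathcal S\subset\mathbb R$ is
$$\mathcal K_j(\mathcal S)=\sup\Big\{|\beta_j|:\ \alpha,\beta\in\mathbb C^d,\ \ \Big|\sum_l(\alpha_l+2\pi is\beta_l)e(sx_l)\Big|\le1\ \text{ for all } s\in\mathcal S\Big\}.$$
With $\mathcal S_\lambda=\{0,\lambda,\dots,(2d-1)\lambda\}$, the *loss of decimation* is
$$\operatorname{Loss}(\mathbf x,\Omega)=\inf_{0<\lambda\le\Omega/(2d-1)}\ \max_j\frac{\mathcal K_j(\mathcal S_\lambda)}{\mathcal K_j([-\Omega,\Omega])}.$$

The sum in the definition is the differential of the data, with $\alpha_l=\delta a_l$ and $\beta_l=a_l\,\delta x_l$. Hence $\mathcal K_j$ is the worst first-order error of $x_j$ per unit of noise, over real displacements and amplitudes of modulus one. For any such amplitudes, $\mathcal K_j(\mathcal S_\lambda)$ is also the $\ell_1$ norm of a row of the inverse Jacobian estimated in [3].

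Put $E_j=1/\Omega$ for a non-cluster node. For a cluster node put
$$E_j=\Omega^{-1}\prod_l(\Omega|x_j-x_l|)^{-2},$$
where the product runs over the other cluster nodes. The following is proved in Appendix A.

**Proposition 2.3.** *Every clustered configuration satisfies $e^{-2\pi}E_j\le\mathcal K_j([-\Omega,\Omega])\le p^{2p-1}E_j$.*

### 2.2. Uniform estimates for dilates and for decimation

For a set $Y$ of $n\ge2$ real numbers, put $\rho=1-n^{-2}$ and
$$S(\theta)=\sum_{y\in Y}e(y\theta),\qquad Q_\theta(\zeta)=\prod_{y\in Y}\big(1-\zeta e(y\theta)\big).$$
Then
$$\log Q_\theta(\zeta)=-\sum_{k\ge1}\frac{S(k\theta)}k\zeta^k,\qquad|\zeta|<1.\tag{2.1}$$

**Definition 2.4.** The *discrepancy* and the *oscillation* of the dilate $\theta Y$ are
$$\operatorname{Disc}(\theta Y)=\sup_{I}\big|\#\{y\in Y:y\theta\in I\}-n|I|\big|,\qquad\operatorname{Osc}(\theta Y)=\max_{|\zeta|,|\zeta'|\le\rho}\log\Big|\frac{Q_\theta(\zeta')}{Q_\theta(\zeta)}\Big|,$$
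where $I$ runs over the arcs of $\mathbb T$.

**Theorem 2.5 (Upper bound).** *Let $|Y|=n\ge2$.*

*(a) If the points of $Y$ are at mutual distances at least $1$, the mean of $\operatorname{Osc}(\theta Y)+\operatorname{Disc}(\theta Y)$ over any interval of length $1$ is at most $C\sqrt n\log n$.*

*(b) If $Y\subset\{1,\dots,T\}$ with $T\ge16$, this mean is at most $C\sqrt n\log\log T$.*

Our main result is that the order in (b) can be attained at all dilates simultaneously.

**Theorem 2.6 (Lower bound).** *For every sufficiently large $n$ there is $Y\subset\{1,\dots,n^2\}$ with $|Y|=n$ such that*
$$\min\{\operatorname{Osc}(\theta Y),\operatorname{Disc}(\theta Y)\}\ge c\sqrt n\log\log n\qquad\text{for all }\theta\in\mathbb R.$$

Together the two theorems give the following.

**Theorem 2.7.** *Let $p\ge1$ and $d\ge d_0(p)$.*

*(a) Every clustered configuration satisfies $\operatorname{Loss}(\mathbf x,\Omega)\le\exp(C\sqrt d\log d)$. If its skeleton lies in $\{1,\dots,T\}$, then $\operatorname{Loss}(\mathbf x,\Omega)\le\exp(C\sqrt d\log\log T)$.*

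*(b) There is $Y\subset\{1,\dots,d^2\}$ such that every clustered configuration with skeleton $Y$ satisfies*
$$\operatorname{Loss}(\mathbf x,\Omega)\ge\exp(c\sqrt d\log\log d).$$

In particular, for fixed $A\ge2$, the supremum of $\log\operatorname{Loss}$ over integer skeletons in $[1,d^A]$ has exact order $\sqrt d\log\log d$.

## 3. Reduction to dilates

**Proposition 3.1.** *Let $\mathbf x$ be a clustered configuration with skeleton $Y$, let $d\ge2p+2$, and let $0<\lambda\le\Omega/(2d-1)$. Then*
$$\max_j\mathcal K_j(\mathcal S_\lambda)/E_j\ge(2n)^{-4p-4}e^{2\operatorname{Osc}(\lambda Y)}.\tag{3.1}$$
*Suppose also that $\lambda\ge\Omega/(4d)$, and that $\|\lambda(x_j-x_l)\|\ge1/(30d^2)$ for all distinct nodes that are not both in the cluster. Then*
$$\max_j\mathcal K_j(\mathcal S_\lambda)/E_j\le d^{Cp}e^{2\operatorname{Osc}(\lambda Y)}.\tag{3.2}$$

*Proof.* Put $z_j=e(\lambda x_j)$. If $z_j=z_l$ for some $l\ne j$, then $\mathcal K_j(\mathcal S_\lambda)=\infty$. We may therefore assume that the $z_j$ are distinct. Let $\ell_j$ be their Lagrange polynomials.

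By Hermite interpolation, the map from $(\alpha,\beta)$ to the $2d$ data values $m_k$ is bijective. If $(z-z_j)\ell_j(z)^2=\sum\phi_kz^k$, then $\sum\phi_km_k=2\pi i\lambda z_j\beta_j$. Therefore
$$\mathcal K_j(\mathcal S_\lambda)=\frac1{2\pi\lambda}\sum_k|\phi_k|.\tag{3.3}$$

Let $\Pi(z)=\prod_{y\in Y}(z-e(\lambda y))$, so that $|\Pi(z)|=|Q_\lambda(\bar z)|$. Choose $|\zeta|,|\zeta'|\le\rho$ with $|\Pi(\zeta')/\Pi(\zeta)|=e^{\operatorname{Osc}(\lambda Y)}$. The identity
$$\frac1{\Pi(\zeta)}=\sum_{x_j\in Y}\frac1{(\zeta-z_j)\Pi'(z_j)}$$
provides $x_j\in Y$ with $|\Pi'(z_j)|\le n^3|\Pi(\zeta)|$. For this node,
$$|\ell_j(\zeta')|\ge\frac{e^{\operatorname{Osc}(\lambda Y)}}{2n^3}\prod_{x_l\notin Y}\frac{n^{-2}}{|z_j-z_l|}.$$
If $x_j\ne y_0$, use $|z_j-z_l|\le2$. If $x_j=y_0$, use $|z_j-z_l|\le2\pi\lambda|x_j-x_l|$. Since $2\pi\lambda\le\Omega$ and $\sum|\phi_k|\ge n^{-2}|\ell_j(\zeta')|^2$, we obtain (3.1).

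For (3.2), let $\Pi_j$ be $\Pi$ with one factor removed: that of $x_j$ for a non-cluster node, and that of $y_0$ for a cluster node. For $|z|=|z'|=1$ we have
$$|\rho z-z'|^2=n^{-4}+\rho|z-z'|^2 .$$
This gives $|\Pi_j(z)|\le2n^2|\Pi(\rho z)|$ on the unit circle. By the separation hypothesis and $n\ge d/2$, the sum of $n^{-4}|z_j-z'|^{-2}$ over the zeros $z'$ of $\Pi_j$ is bounded. The same identity therefore gives $|\Pi_j(z_j)|\ge c|\Pi(\rho z_j)|$.

Now $\ell_j$ is the product of $\Pi_j(z)/\Pi_j(z_j)$ and $p-1$ factors $(z-z_l)/(z_j-z_l)$. On the unit circle each of these factors is at most $15d^2$ if $x_j$ is outside the cluster, and at most $2d/(\Omega|x_j-x_l|)$ otherwise. Hence
$$\max_{|z|=1}|\ell_j(z)|^2\le d^{Cp}e^{2\operatorname{Osc}(\lambda Y)}\,\Omega E_j .$$
Together with (3.3) and $1/\lambda\le 4d/\Omega$, this proves (3.2). ∎

*Proof of Theorem 2.7.* Part (b) follows from Theorem 2.6, (3.1) and Proposition 2.3.

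For (a), take $\lambda$ uniformly from a unit interval inside $[\Omega/(4d),\Omega/(2d)]$. If $|x_j-x_l|\ge1/2$, the probability that $\|\lambda(x_j-x_l)\|<\delta$ is at most $6\delta$. So the separation hypothesis of (3.2) fails with probability at most $1/10$. With probability at least $1/2$, the oscillation is at most twice its mean. Apply Theorem 2.5, (3.2) and Proposition 2.3. ∎

## 4. Upper bounds

### 4.1. Overview of the proof

Put $A(\theta)=\max_{|\zeta|=\rho}|\log Q_\theta(\zeta)|$. By the maximum principle, $\operatorname{Osc}\le2A$.

We also have $\operatorname{Disc}\le CA+C$. Indeed, let $\Phi(w)=\sum_y(\frac12-\{y\theta+w\})$ and $m=\sup|\Phi|$, so that $\operatorname{Disc}\le2m$. The function $\Phi$ has slope $-n$ between upward jumps. It therefore has constant sign and modulus at least $m/2$ on an arc of length $m/(2n)$. Its Poisson integral at radius $\rho$, over the midpoint of this arc, has modulus at least $m/2-C$. By (2.1), that Poisson integral equals $-\pi^{-1}\operatorname{Im}\log Q_\theta$.

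It remains to bound the mean of $A$. For points at mutual distances at least $1$, the mean value inequality of [13] gives $\int_I|S(k\theta)|^2d\theta\le2n$ on every unit interval $I$. Summing (2.1) term by term proves Theorem 2.5(a).

For (b), the indices $k$ with only small prime factors are treated in the same way and give the main term. The other indices are grouped by their largest prime factor. We detect the maximum of each group by a third moment, and bound that moment using translations of prime order.

### 4.2. Decomposition into blocks

Let $L=\log T$ and $B=L^{10}$. If $n<B^2$, then (b) follows from (a), so assume $n\ge B^2$. Put $f_0=S/\sqrt n$ and $f=f_0\min(1,B/|f_0|)$. Then
$$\|f\|_2\le1,\quad\|f\|_\infty\le B,\quad\|f-f_0\|_1\le\frac1B,\quad\|\hat f\|_\infty\le\frac2B,\quad\operatorname{Lip}f\le2\pi T^2.\tag{4.1}$$
The terms with $k>n^3$ contribute $O(1)$ to $A$. In the remaining terms, replacing $f_0$ by $f$ changes the mean of $A/\sqrt n$ by $O(L/B)$.

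Let $P$ be the power of two in $[L^{50},2L^{50})$. By Mertens' theorem, the indices with no prime factor above $P$ contribute $O(\log P)=O(\log L)$ to this mean.

Write every other index as $k=qm$, where $q$ is its largest prime factor. Let $K\ge P$ and $M$ be powers of two not exceeding $n^3$. Let $\mathcal Q$ be the set of primes in $(K,2K]$, and put $\kappa=|\mathcal Q|\asymp K/\log K$. At $\zeta=\rho e(w)$, the indices with $q\in\mathcal Q$ and $M\le m<2M$ contribute $(\kappa/K)G(\theta,w)$, where
$$G(\theta,w)=\frac1\kappa\sum_{q\in\mathcal Q}g_q(q\theta,qw),\qquad g_q(\theta,w)=\frac1M\sum_{M\le m<2M}c_{q,m}f(m\theta)e(mw).$$
Here $0\le c_{q,m}\le1$, and the products $qm$ with $c_{q,m}\ne0$ are distinct.

**Proposition 4.1.** *The function $\gamma(\theta)=\max_w|G(\theta,w)|$ satisfies $\int_{\mathbb T}\gamma\le C(M^{-1/20}+L^{-1})$.*

The sum of these bounds over $M$ is $O(1)$, and $\sum_K\kappa/K=O(\log L)$. So Proposition 4.1 implies Theorem 2.5(b).

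### 4.3. Proof of the block estimate

Put $N=4KM$. We need the following lemma, proved in Appendix B.

**Lemma 4.2.** *Let $2M\le K$. Let $U(w)=\sum a_ke(kw)$, where $k$ runs over the products $qm$ with $q\in\mathcal Q$ and $1\le m<2M$. Put $V^2=\kappa M\sum|a_k|^2$. Then for every $t>2$,*
$$N\int_{\mathbb T}|U|^t\le C_t(V^2\log2M)^{t/2}.$$

**Step 1: a third moment.** Define
$$\sigma(\theta)^2=\frac1M\sum_{M\le m<2M}|f(m\theta)|^2,\qquad s(\theta)^2=\frac1\kappa\sum_{q\in\mathcal Q}\sigma(q\theta)^2.$$
Then $\gamma\le s$ and $\int s^2\le1$. With the convention $0/0=0$, expand
$$\frac{|g_q(\theta,w)|^2}{\sigma(\theta)^2}=\frac1M\sum_{|\nu|<M}u_{q,\nu}(\theta)e(\nu w),\qquad|u_{q,\nu}|\le1,$$
and set
$$\Psi(\theta,w)=\frac1{\kappa M}\sum_{q\in\mathcal Q}\ \sum_{0<|\nu|<M}u_{q,\nu}(q\theta)e(q\nu w).$$
This function is real and at least $-1/M$. By the Cauchy–Schwarz inequality, $|G|^2\le s^2(\Psi+1/M)$.

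By Bernstein's inequality, $|G|\ge\gamma/2$ on an arc of length $1/(2\pi N)$. On this arc $\Psi\ge\gamma^2/(4s^2)-1/M$. Writing $\Psi_-$ for the negative part, we obtain
$$\frac{\gamma^4}{s^2}\le C\Big(N\int\Psi|G|^2dw+N\int\Psi_-|G|^2dw+\frac{s^2}M\Big).\tag{4.2}$$

**Step 2: the negative part.** We claim that
$$N\int\Psi_-|G|^2dw\le Cs^2M^{-1/5}.\tag{4.3}$$
Parseval's identity gives $N\int|G|^2dw\le Cs^2\log K$, which proves the claim when $M\ge\log^2K$.

Otherwise, Lemma 4.2 applies to $G$ with $V\le s$. It also applies to the positive-frequency half of $\Psi$ with $V\le1$. Since $\Psi_-^4\le|\Psi|^3/M$, Hölder's inequality bounds the left side of (4.3) by
$$\Big(\frac NM\int|\Psi|^3\Big)^{1/4}\Big(N\int|G|^{8/3}\Big)^{3/4}\le Cs^2M^{-1/4}(\log2M)^{11/8}.$$

**Step 3: the signed part.** We claim that
$$\Big|N\iint\Psi|G|^2\,dw\,d\theta\Big|\le CL^{-4}.\tag{4.4}$$
After integration in $w$, the left side is at most $N(\kappa M)^{-3}\sum|\tau|$, where
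$$\tau=\int u_{q_1,\nu}(q_1\theta)\,f(q_2m\theta)\,\overline{f(k\theta)}\,d\theta,\qquad k=q_1\nu+q_2m>0.$$
The sum has at most $2(\kappa M)^2$ terms, indexed by $(q_1,\nu,q_2,m)$. Each satisfies $|\tau|\le1$, and $N/(\kappa M)\le CL$.

There are $O(\kappa M^2)$ terms with $q_1=q_2$, $q_1\mid m$ or $q_2\mid\nu$. For all other terms, $k$ is coprime to $q_1q_2$. In such a term, replace $\theta$ by $\theta+t_1+t_2$ and average over $t_i\in q_i^{-1}\mathbb Z/\mathbb Z$. The first factor does not depend on $t_1$, and the second does not depend on $t_2$. Bound the operator norm of the matrix $\big(f(k(\theta+t_1+t_2))\big)_{t_1,t_2}$ by its Schatten $4$-norm, and apply Hölder's inequality in $\theta$. This gives
$$|\tau|^4\le\Box(q_1,q_2):=\mathbb E_{t_1,t_2}\int f(\theta)\overline{f(\theta+t_1)}\,\overline{f(\theta+t_2)}f(\theta+t_1+t_2)\,d\theta .$$

With $\Delta_t(\theta)=f(\theta)\overline{f(\theta+t)}$, we have
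$$\Box(q_1,q_2)=\sum_{\xi\equiv\xi'\ (q_1)}|\hat f(\xi)|^2|\hat f(\xi')|^2+\mathbb E_{t_1}\sum_{\xi\ne0,\ q_2\mid\xi}|\widehat{\Delta_{t_1}}(\xi)|^2.$$
Both $f$ and $\Delta_t$ have Lipschitz constant $O(T^3)$, so their frequencies beyond $T^4$ carry squared mass $O(T^{-2})$. A nonzero integer of modulus at most $2T^4$ has $O(L)$ prime factors. Also $\|\Delta_t\|_2\le B$, and the terms with $\xi=\xi'$ sum to at most $4B^{-2}$. Hence the average of $\Box$ over $q_1,q_2\in\mathcal Q$ is at most
$$C\big(B^{-2}+LB^2/\kappa+T^{-2}\big)\le CL^{-20}.$$
It follows that $\sum|\tau|\le C(\kappa M)^2L^{-5}$, which proves (4.4).

Integrating (4.2) now gives $\int\gamma^4/s^2\le C(M^{-1/5}+L^{-4})$. Since $(\int\gamma^2)^2\le\int\gamma^4/s^2\cdot\int s^2$, Proposition 4.1 follows. ∎

## 5. Lower bounds

We now prove Theorem 2.6. The parameters of this section are unrelated to those of Section 4, and $n$ is large throughout.

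### 5.1. Overview of the construction

Suppose that $S(k\theta)$ took a common value of size $\sqrt n$ for a positive proportion of the $k$ up to a power of $\log n$. These terms would then contribute $\sqrt n\log\log n$ to (2.1). We produce this effect in three steps.

1. We attach to each $\theta$ a multiple of it, called its *root*. When $k$ has only small prime factors, $\theta$ and $k\theta$ usually have the same root.
2. We build random blocks of integers whose expected exponential sums depend, up to a shift, only on the root. A bounded number of blocks handles all $\theta$ outside a small union of intervals.
3. One more block, whose exponential sum is concentrated on low multiples of these intervals, handles the remaining $\theta$.

Every random error will be small with probability high enough for a union bound over a fine grid of $\theta$.

### 5.2. Test functionals and parameters

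Put $L=\log n$ and $K=\lceil L^{23}\rceil$, and define
$$\omega_k=\frac{e^{-k/L^{21}}-e^{-k/L^{20}}}k,\qquad\Lambda_j(\theta)=\sum_{k\ge1}\omega_ke(-jk\theta)S(k\theta).$$
Then $0\le\omega_k\le\min(1/k,L^{-20})$, and
$$\sum_k\omega_k\le\log L,\qquad\sum_k\omega_k^2\le3L^{-20},\qquad\sum_{k>K}\omega_k\le e^{-L^2}.\tag{5.1}$$

**Lemma 5.1.** *For every $n$-element set and every $\theta$,*
$$|\operatorname{Re}\Lambda_j|\le\operatorname{Osc},\qquad|\operatorname{Im}\Lambda_j|\le2\pi\operatorname{Disc},\qquad\frac{|S(k\theta)|}k\le2\pi\min(\operatorname{Osc},\operatorname{Disc})\quad(1\le k\le n).$$

*Proof.* By (2.1), $\Lambda_j$ is a difference of two values of $\log Q_\theta$ in the disc $|\zeta|\le\rho$. Also, $-\rho^kS(k\theta)/(2k)$ is a Fourier coefficient of $\log|Q_\theta(\rho e(w))|$. These facts give the bounds involving $\operatorname{Osc}$.

If $\phi$ is smooth with mean zero, integration by parts gives $|\sum_y\phi(y\theta)|\le\|\phi'\|_1\operatorname{Disc}$. Apply this to $e(kt)$ and to translates of $\sum\omega_k\sin2\pi kt$. The derivative of the latter function is $\pi$ times a difference of two Poisson kernels. ∎

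Let $0<\alpha<1/3$, and put $y=L^{1/(1+2\alpha)}$ and $z=y^{1+3\alpha}$. Thus $y\ge L^{1/2}$, $z\le y^2$ and $z/L\to\infty$. The *rough part* of an integer is the product of its prime factors above $y$, with multiplicity. The integer is *smooth* if its rough part is $1$. Let $W_\nu$ be the sum of $\omega_k$ over the $k\le K$ with rough part $\nu$, and put $W=W_1$.

**Lemma 5.2.** *There is an absolute choice of $\alpha$ for which*
$$W\ge c\log L,\qquad\sum_{1<\nu\le z}W_\nu\le\frac W{100},\qquad\sum_{\nu>z}W_\nu^2\le\frac{CW^2}z .$$

*Proof.* Multiply $41$ distinct primes from $(L^{20/41},L^{1/2}]$ by a positive integer at most $L^{2/5}$. These products are distinct and smooth. They lie in $[L^{20},L^{20.9}]$, where $\omega_k\ge1/(5k)$. Mertens' theorem gives $W\ge c\log L$, with $c$ independent of $\alpha$.

The same theorem gives $W_\nu\le C(\log L)/\nu\le CW/\nu$, and the third claim follows. A rough part in $(1,z]$ is a prime in $(y,z]$, and the reciprocals of these primes sum to at most $4\alpha$. The second claim therefore holds for small $\alpha$. ∎

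Fix this $\alpha$ and put
$$E=\lceil y^\alpha\rceil,\qquad H=\prod_{q\le y\ \text{prime}}q^{E-1},\qquad r=\lceil72/\alpha\rceil,$$
$$J=8r,\qquad R=JK,\qquad M=\big\lfloor\sqrt{n/(12J)}\big\rfloor,\qquad N=M^2.$$
The numbers $r$ and $J$ are absolute constants, so $M\asymp\sqrt n$. Since $\log H\asymp y^{1+\alpha}$, we have $H=n^{o(1)}$, while $H$ exceeds every fixed power of $L$.

Let $G$ be the set of positive divisors of $H$. We identify the indices $j\in\{1,\dots,J\}$ with the triples
$$(s,a,\sigma)\in\{1,\dots,r\}\times\{0,1,2,3\}\times\{0,1\}.$$

### 5.3. Roots

Divide $[0,1/2]$ into cells of length $H^{-8}$. For each $s\le r$, give every cell a real label. Let $\operatorname{lab}_s(\psi)$ be the label of the cell containing $\|\psi\|$. Let $\eta_s(\psi)$ be the $v\in G$ that minimizes $\operatorname{lab}_s(v\psi)$, with ties resolved in favour of the smallest $v$. Define
$$g_s(k)=g_s(k;\theta)=k\,\eta_s(RHk\theta),\qquad A_{s,v}=\{\psi\in\mathbb T:\eta_s((H/v)\psi)=v\}.$$
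Thus $g_s(k)$ is the element $g\in kG$ that minimizes $\operatorname{lab}_s(RHg\theta)$. The root of $k\theta$ is the point $Rg_s(k)\theta$.

Since multiplication by $H/v$ preserves measure, we have
$$Rvk\theta\in A_{s,v}\iff g_s(k)=kv,\qquad\qquad\sum_{v\in G}|A_{s,v}|=1.\tag{5.2}$$
Each $A_{s,v}$ is symmetric under $\psi\mapsto-\psi$, and its boundary lies in $H^{-10}\mathbb Z$.

Call $\theta$ *generic* if $\|q\theta\|\ge1/(Hq^2)$ for all integers $1\le q\le H^{12}$. The other $\theta\in\mathbb T$ have measure at most $4/H$. A generic $\theta$ has three properties.

- **(P1)** The numbers $\|RHg\theta\|$, $1\le g\le KH$, lie in distinct cells. Indeed, $\|RH(g\pm g')\theta\|\ge H^{-7}$ for $g\ne g'$.
- **(P2)** For $1\le g\le KH$, the point $Rg\theta$ is at distance at least $H^{-35}$ from $H^{-10}\mathbb Z$. This lattice contains $0$ and $1/2$.
- **(P3)** The points $q\theta$ with $|q|\le RKH$ are $H^{-5}$-separated in $\mathbb T$.

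For indices $j$ and $j'=(s',a',\sigma')$, put
$$c_{j,j'}(g)=\sum_{k\le K:\ g_{s'}(k)=g}\omega_k\,e((j'-j)k\theta).$$
Call $\theta$ *good* if it is generic and satisfies the next two conditions, and *bad* otherwise.

- **(G1)** For some $s$, the sum of $\omega_k$ over the smooth $k\le K$ with $g_s(k)\ne g_s(1)$ is at most $W/100$.
- **(G2)** $\sum_g|c_{j,j'}(g)|^2\le L^{-2}$ whenever $j\ne j'$.

**Proposition 5.3.** *The labels can be chosen so that the bad set has measure $O(L^{-18})$. It is a union of $n^{o(1)}$ intervals, some of which may be points.*

*Proof.* Choose all labels independently and uniformly in $[0,1]$. Fix a generic $\theta$ and a smooth $k\le K$. By (P1), the minimizer over $G\cup kG$ is uniformly distributed on that set. If it lies in $G\cap kG$, then $g_s(k)=g_s(1)$. Since $k$ has at most $\log_2K$ prime factors,
$$\mathbb P\big(g_s(k)\ne g_s(1)\big)\le\frac{|G\,\triangle\,kG|}{|G|}\le\frac{2\log_2K}E.$$
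By Markov's inequality, a given $s$ fails to witness (G1) with probability at most $200(\log_2K)/E\le L^{-\alpha/4}$. All $r$ values of $s$ fail with probability at most $L^{-18}$. By Fubini's theorem we can fix labels for which the generic $\theta$ violating (G1) have measure at most $L^{-18}$.

The integers $g_s(k;\theta)$ do not change under $\theta\mapsto\theta+1/R$. For $j\ne j'$, the frequencies $(j'-j)k$, $k\le K$, are distinct modulo $R$. Averaging over the $R$ shifts gives
$$\int_{\mathbb T}\sum_g|c_{j,j'}(g)|^2d\theta=\sum_{k\le K}\omega_k^2\le3L^{-20}.$$
So (G2) fails on a set of measure $O(L^{-18})$.

Finally, there is a partition of $\mathbb T$ into $H^{O(1)}$ intervals on which genericity and all the $g_s(k)$ are constant. On each of them, (G2) consists of boundedly many inequalities for trigonometric polynomials of degree at most $R$. ∎

From now on these labels are fixed.

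### 5.4. The random set

We use the normalized Fejér kernel
$$b_D(\psi)=\frac1D\sum_{|u|<D}\Big(1-\frac{|u|}D\Big)e(u\psi).$$
It satisfies
$$0\le b_D(\psi)\le\frac1{(2D\|\psi\|)^{2}},\qquad\sum_{\ell\bmod D}b_D\Big(\psi-\frac\ell D\Big)=1,\qquad b_D(\psi)\ge\frac4{\pi^2}\ \text{ if }\|\psi\|\le\frac1{2D}.\tag{5.3}$$
Let $\xi_{j,\ell}$, $0\le j\le J$, be independent random signs. An event is *likely* if it fails with probability $O_A(n^{-A})$ for every $A$, uniformly in its parameters. We list candidate integers $x$ together with weights $p_x$.

**The main blocks.** Let $j=(s,a,\sigma)$ and $v\in G$. Let $\ell$ satisfy $0<\ell<M/2$, $\ell\equiv a\pmod4$ and $\ell/M\in A_{s,v}$. Put $t_\ell=2HM^2+2M\ell$. For $|u|<M$ set
$$x=j+Rv(t_\ell+u),\qquad p_x=\frac12\Big(1-\frac{|u|}M\Big)\Big(1+\xi_{j,\ell}\cos\Big(\frac{2\pi u\ell}M-\frac{\sigma\pi}2\Big)\Big).$$
The sign $\xi_{j,\ell}$ is the same for all $v$.

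These candidates are distinct. The residue of $x$ modulo $R$ determines $j$. The number $v(t_\ell+u)$ lies strictly between $2vHM^2$ and $2(v+1)HM^2$, which determines $v$, and then $\ell$ and $u$. All these candidates lie in $(2n,n^2]$. By (5.2) there are at most $J\cdot2M\,(M+H^{O(1)})\le4JM^2$ of them.

**The auxiliary block.** Let $\mathcal B$ consist of the integers $0<\ell<N/2$ such that $|\ell-N\|k\theta\||\le1/2$ for some bad $\theta$ and some $1\le k\le L^2$. Multiplication by $k$ stretches lengths by at most $k$, so Proposition 5.3 gives $|\mathcal B|=O(NL^{-14})$. For $|u|<N$ set
$$x=N+u,\qquad p_x=\frac12\Big(1-\frac{|u|}N\Big)\Big(1+\frac{L^3}M\sum_{\ell\in\mathcal B}\xi_{0,\ell}\cos\frac{2\pi u\ell}N\Big).$$
Since $L^6|\mathcal B|/M^2=O(L^{-8})$, Hoeffding's inequality makes it likely that all $p_x$ lie in $[0,1]$.

**Selection.** When all $p_x$ lie in $[0,1]$, form $Y_0$ by keeping each candidate independently with probability $p_x$. Otherwise put $Y_0=\emptyset$. In both cases $|Y_0|\le6JM^2\le n/2$. For $n/2\le m\le n$ put
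$$Y_m=Y_0\cup\{2N+1,\dots,2N+m\}.$$
The added interval contains no candidate. At the end we shall take $m=n-|Y_0|$. Until then $m$ is fixed, and $S$ and $\Lambda_j$ refer to $Y_m$.

Let $\bar S(\theta)=\sum_xp_xe(x\theta)$. For $j=(s,a,\sigma)$ define
$$P_j(\psi)=\sum_{\substack{0<\ell<M/2\\ \ell\equiv a\ (4)}}\xi_{j,\ell}\,e(t_\ell\psi)\Big[i^\sigma b_M\Big(\psi-\frac\ell M\Big)+i^{-\sigma}b_M\Big(\psi+\frac\ell M\Big)\Big],$$
and put
$$P_0(\psi)=e(N\psi)\sum_{\ell\in\mathcal B}\xi_{0,\ell}\Big[b_N\Big(\psi-\frac\ell N\Big)+b_N\Big(\psi+\frac\ell N\Big)\Big].$$
By (5.3), all these functions are bounded by $1$. The auxiliary block contributes to $\bar S(\psi)$ exactly
$$\tfrac12Ne(N\psi)b_N(\psi)+\tfrac14L^3MP_0(\psi).\tag{5.4}$$

**Lemma 5.4.** *Let $\theta$ be generic.*

*(a) For $1\le k\le K$,*
$$\bar S(k\theta)=\frac M4\sum_{j=(s,a,\sigma)}e(jk\theta)P_j\big(Rg_s(k)\theta\big)+\frac{L^3M}4P_0(k\theta)+O(H^{71}).$$

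*(b) For $0\le j\le J$, fixed complex numbers $c_q$ with $1\le q\le RKH$, and $t>0$,*
$$\mathbb P\Big(\Big|\sum_qc_qP_j(q\theta)\Big|>t\|c\|_2\Big)\le4e^{-t^2/8}.$$

*(c) For each $s$ there is an index $j=(s,a,\sigma)$, not depending on the signs, with $|\operatorname{Re}P_j(Rg_s(1)\theta)|\ge1/5$. The same holds for the imaginary part, possibly with another index.*

*Proof.* (a) Fix $j$ and $v$, and put $\psi=Rvk\theta$. Summation over $u$ shows that an admissible $\ell$ contributes $\frac M4e(jk\theta)$ times the $\ell$-th term of $P_j(\psi)$, plus a term of modulus $\frac M2b_M(\psi)$. By (P2) and (5.3), the latter terms sum to $O(H^{70})$.

If exactly one of $\psi$ and $\ell/M$ lies in $A_{s,v}$, then (P2) and symmetry give $\|\psi\pm\ell/M\|\ge H^{-35}$. Hence the pair $(j,v)$ contributes
$$\tfrac M4\,e(jk\theta)\,\mathbf 1_{A_{s,v}}(\psi)P_j(\psi)+O(H^{70}).$$
By (5.2), the indicator is nonzero only for $v=g_s(k)/k$. The first term of (5.4) is $O(1)$ by (P3).

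(b) Consider the matrix of moduli of the coefficients of $\xi_{j,\ell}$ in $P_j(q\theta)$. For fixed $q$, its entries sum to at most $1$. For fixed $\ell$, they sum to at most $2$, by (P3) and (5.3). By Schur's test, the random sum has the form $\sum_\ell\xi_{j,\ell}w_\ell$ with $\sum|w_\ell|^2\le2\|c\|_2^2$. Apply Hoeffding's inequality to its real and imaginary parts.

(c) Let $\psi=Rg_s(1)\theta$, and let $\ell_0$ be an integer nearest to $M\|\psi\|$. By (P2), $0<\ell_0<M/2$. Take $a\equiv\ell_0\pmod 4$. One of the two kernels with index $\ell_0$ is at least $4/\pi^2$ at $\psi$. Changing $\sigma$ multiplies the corresponding term by $\pm i$. So for one value of $\sigma$ its real part has modulus at least $4/(\pi^2\sqrt2)>0.28$, and likewise for the imaginary part. All other kernels sum to at most
$$2\sum_{t\ge1}(8t-1)^{-2}+o(1)<0.07.\qquad∎$$

### 5.5. Good dilates

**Proposition 5.5.** *For each good $\theta$, it is likely that*
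$$\max_{1\le j\le J}|\operatorname{Re}\Lambda_j(\theta)|\ge\frac{MW}{30}\qquad\text{and}\qquad\max_{1\le j\le J}|\operatorname{Im}\Lambda_j(\theta)|\ge\frac{MW}{30}.$$

*Proof.* We treat the real part; the imaginary part is identical. Take $s$ from (G1), and then take $j=(s,a,\sigma)$ from Lemma 5.4(c). The terms of $\Lambda_j$ with $k>K$ are negligible by (5.1). The added interval contributes $H^{O(1)}$ by (P3).

We first replace $Y_0$ by its mean. Put $\Gamma(t)=\sum_{k\le K}\omega_ke(kt)$. Given the signs, the error is
$$\sum_x\big(\mathbf 1_{Y_0}(x)-p_x\big)\,\Gamma((x-j)\theta).$$
Its terms are independent, centred, and bounded by $\log L$. Lemma 5.4(a) gives $|\bar S(k\theta)|\le L^3M$ for $0<|k|\le K$. Hence the variance is at most
$$\sum_xp_x|\Gamma((x-j)\theta)|^2\le n\sum_k\omega_k^2+(\log L)^2L^3M\le4nL^{-20}.$$
By Bernstein's inequality, it is likely that the error has modulus at most $M$. Lemma 5.4(a) then gives
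$$\frac4M\Lambda_j(\theta)=\sum_{j'=1}^J\sum_gc_{j,j'}(g)P_{j'}(Rg\theta)+L^3\sum_{k\le K}\omega_ke(-jk\theta)P_0(k\theta)+O(1).\tag{5.5}$$

Apply Lemma 5.4(b) with $t=L$. By (G2), each sum with $j'\ne j$ is likely to have modulus at most $1$. By (5.1), the same holds for the term containing $P_0$.

It remains to consider $j'=j$. The coefficients $c_{j,j}(g)$ are nonnegative. Moreover, $g_s(k)$ has the same rough part as $k$, so the coefficients of the $g$ with rough part $\nu$ sum to $W_\nu$. We split the sum into four parts.

- By (G1), the coefficient of $g=g_s(1)$ is at least $0.99W$. The real part of this term has modulus at least $0.198W$.
- By (G1), the other smooth $g$ contribute at most $0.01W$.
- By Lemma 5.2, the $g$ with rough part in $(1,z]$ contribute at most $0.01W$.
- The remaining coefficients have sum of squares at most $CW^2/z$. By Lemma 5.4(b), they contribute more than $0.01W$ with probability at most $4e^{-cz}$. Since $z/\log n\to\infty$, it is likely that they do not.

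Thus the real part of (5.5) has modulus at least $0.16W-O(1)$. Since $W\to\infty$, the proposition follows. ∎

### 5.6. Bad dilates

Call $\theta$ *resonant* if $\|q\theta\|\le1/(100n)$ for some integer $1\le q\le2L^2$.

**Proposition 5.6.** *For each bad $\theta$ that is not resonant, it is likely that $|S(k\theta)|/k\ge LM/20$ for some $1\le k\le L^2$.*

*Proof.* The numbers $\|k\theta\|$, $1\le k\le L^2$, are $1/(100n)$-separated, and $n\le CN$. So there is a set $\mathcal I$ of at least $cL^2$ indices $k$ for which these numbers are at distance at least $10/N$ from each other, from $0$ and from $1/2$. Let $\ell(k)$ be an integer nearest to $N\|k\theta\|$. It belongs to $\mathcal B$, because $\theta$ is bad.

Condition on all signs except $\xi_{0,\ell(k)}$, $k\in\mathcal I$. Let $Z_k$ be $\bar S(k\theta)$ plus the exponential sum of the added interval at $k\theta$. By (5.4), $Z_k$ is an affine function of the free signs. In units of $L^3M/4$, the coefficient of $\xi_{0,\ell(k)}$ has modulus at least $0.4$. The moduli of the other coefficients sum to at most $2\sum_{t\ge1}(18t)^{-2}<0.02$.

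If two sign vectors differ at $\ell(k)$, their values of $Z_k$ therefore differ by at least $0.19L^3M$. Consequently, at most one sign vector satisfies $\max_{k\in\mathcal I}|Z_k|<0.09L^3M$. That event has probability at most $2^{-cL^2}$.

By Hoeffding's inequality, it is also likely that $|S(k\theta)-Z_k|\le L\sqrt n$ for all $k\in\mathcal I$. The proposition follows. ∎

*Proof of Theorem 2.6.* Take a union bound over $\theta\in n^{-5}\mathbb Z/\mathbb Z$ and $n/2\le m\le n$. There is an outcome for which the conclusions of Propositions 5.5 and 5.6 hold at all the grid points to which they apply, for every $m$. Fix this outcome, put $m=n-|Y_0|$, and let $Y=Y_m$. Then $|Y|=n$ and $Y\subset\{1,\dots,n^2\}$.

Suppose that $\theta$ is resonant, with denominator $q$. The added interval contains at least $n/(3q)$ integers in one residue class modulo $q$. Their multiples of $\theta$ lie in an arc of length at most $1/(100q)$. Let $w$ be its midpoint, and put $D=30q$. By (5.3),
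$$4n\le D\sum_{x\in Y}b_D(x\theta-w)\le n+D\max_{0<k<D}|S(k\theta)|.$$
So $|S(k\theta)|/k\ge cn/L^4\ge LM/20$ for some $k<60L^2$.

Every grid point therefore satisfies one of two alternatives. Either the conclusion of Proposition 5.5 holds, or $|S(k\theta)|/k\ge LM/20$ for some $1\le k\le60L^2$. The functions $\Lambda_j(\theta)$ and $S(k\theta)/k$ have Lipschitz constants at most $n^4$. Hence one of the alternatives holds at every real $\theta$, up to an additive error $1$. Since $M\asymp\sqrt n$ and $W\ge c\log\log n$, Lemma 5.1 completes the proof. ∎

## References

[1] R. C. Baker, Metric number theory and the large sieve, *J. London Math. Soc.* (2) 24 (1981), 34–40.

[2] D. Batenkov and G. Goldman, Single-exponential bounds for the smallest singular value of Vandermonde matrices in the sub-Rayleigh regime, *Appl. Comput. Harmon. Anal.* 55 (2021), 426–439.

[3] D. Batenkov, G. Goldman and Y. Yomdin, Super-resolution of near-colliding point sources, *Inf. Inference* 10 (2021), 515–572; arXiv:1904.09186.

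[4] I. Berkes and W. Philipp, The size of trigonometric and Walsh series and uniform distribution mod 1, *J. London Math. Soc.* (2) 50 (1994), 454–464.

[5] A. Z. Broder, On the resemblance and containment of documents, in *Compression and Complexity of Sequences*, IEEE, 1997, 21–29.

[6] N. Diab, Selecting optimal sampling rate for stable super-resolution, arXiv:2502.06673.

[7] I. S. Gál, A theorem concerning Diophantine approximations, *Nieuw Arch. Wiskunde* 23 (1949), 13–38.

[8] B. Green and T. Tao, Restriction theory of the Selberg sieve, with applications, *J. Théor. Nombres Bordeaux* 18 (2006), 147–182.

[9] R. Katz, N. Diab and D. Batenkov, Decimated Prony's method for stable super-resolution, *IEEE Signal Process. Lett.* (2023); arXiv:2210.13329.

[10] S. V. Konyagin, I. Z. Ruzsa and W. Schlag, On uniformly distributed dilates of finite integer sequences, *J. Number Theory* 82 (2000), 165–187.

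[11] W. Li and W. Liao, Stable super-resolution limit and smallest singular value of restricted Fourier matrices, arXiv:1709.03146.

[12] H. L. Montgomery and R. C. Vaughan, The large sieve, *Mathematika* 20 (1973), 119–134.

[13] H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, *J. London Math. Soc.* (2) 8 (1974), 73–82.

[14] H. L. Montgomery and R. C. Vaughan, Exponential sums with multiplicative coefficients, *Invent. Math.* 43 (1977), 69–82.

[15] R. E. A. C. Paley, A theorem on characters, *J. London Math. Soc.* 7 (1932), 28–32.

[16] O. Ramaré, Notes on restriction theory in the primes, *Israel J. Math.* (2024).

[17] G. H. Tucci and P. A. Whiting, Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices, arXiv:1202.3184.

## Appendix A. Proof of Proposition 2.3

The upper bound uses an interpolating product, in the manner of [11]. Put $\Omega'=\Omega/(4p)$ and
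$$g(x)=\frac{\sin2\pi\Omega'(x-x_j)}{2\pi\Omega'}\prod_{l\ne j}g_l(x)^2,$$
where
$$g_l(x)=\begin{cases}\dfrac{\sin2\pi\Omega'(x-x_l)}{\sin2\pi\Omega'(x_j-x_l)}&\text{if $x_j$ and $x_l$ are both in the cluster},\\[2ex]\cos\dfrac{\pi(x-x_j)}{2(x_l-x_j)}&\text{otherwise}.\end{cases}$$
In the second case $|x_l-x_j|\ge1/2$. Hence $g(x)=\sum_sc_se(sx)$ with $|s|\le(2p-1)\Omega'+d\le\Omega$. The denominators in the first case have modulus at least $\Omega|x_j-x_l|/p$, so $\sum|c_s|\le p^{2p-1}E_j$.

The function $g$ vanishes at every node. Its derivative equals $1$ at $x_j$ and $0$ at the other nodes. Pairing the coefficients $c_s$ with the sum in Definition 2.2 therefore gives $\beta_j$. This proves the upper bound.

For the lower bound at a non-cluster node, take $\beta_j=1/(2\pi\Omega)$ and let all other coefficients vanish. At a cluster node, take the divided difference of $x\mapsto e(sx)$ at the $p$ cluster nodes, each counted twice. It has the form required in Definition 2.2, with $\beta_j=\prod_l(x_j-x_l)^{-2}$ over the other cluster nodes. For $|s|\le\Omega$ its modulus is at most
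$$\frac{(2\pi\Omega)^{2p-1}}{(2p-1)!}\le e^{2\pi}\Omega^{2p-1}.\qquad∎$$

## Appendix B. Proof of Lemma 4.2

We use two facts from [12]. The first is the large sieve: if $U$ has frequencies in $\{1,\dots,N\}$, then the sum of $|U|^2$ over any $1/N$-separated subset of $\mathbb T$ is at most $2N\sum|a_k|^2$. The second is the inequality
$$\sum_{b\le Z,\ (b,D)=1}\frac{\mu(b)^2}{\varphi(b)}\ge\frac{\varphi(D)}D\log Z\qquad(D\in\mathbb N,\ Z\ge1).$$

Let $w_1,\dots,w_r$ be $1/N$-separated. We claim that
$$\sum_{i\le r}|U(w_i)|^2\le CV^2\log(2Mr).\tag{B.1}$$

Put $Z=K^{1/10}$. For $i\ne i'$, at most one reduced fraction modulo $1$ with denominator at most $Z^2$ lies at distance less than $1/N$ from $w_i-w_{i'}$. If there is one, its denominator exceeds $1$, and we select a prime factor of it. Let $D$ be the product of all primes that are selected or are below $2M$. There are at most $r^2+2M$ of them, so $\varphi(D)/D\ge c/\log(2Mr)$.

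Let $b\le Z$ run over the squarefree integers coprime to $D$, and let $a$ run over the reduced residues modulo $b$. By the choice of $D$, the points $w_i+a/b$ are $1/N$-separated. Every frequency of $U$ is coprime to $b$, so Ramanujan's sum gives $\sum_aU(w+a/b)=\mu(b)U(w)$. Hence
$$\sum_a|U(w+a/b)|^2\ge\frac{|U(w)|^2}{\varphi(b)}.$$
Sum this over $b$ and over $w=w_i$, and apply the two facts above. Since $N/\log K\asymp\kappa M$, we obtain (B.1).

Finally, divide $\mathbb T$ into $N$ equal arcs, and choose a maximum point of $|U|$ in each closed arc. The points chosen in the even arcs are $1/N$-separated, and so are those in the odd arcs. By (B.1), the $r$-th largest value of $|U|^2$ in either family is at most $CV^2\log(2Mr)/r$. Raising to the power $t/2>1$ and summing over $r$ proves the lemma. ∎
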